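# Any-stepsize Rates Are Optimal: An Exponential Slowdown of Gradient Descent under Fenchel–Young Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Bao, Sakaue, and Takezawa showed that gradient descent (GD) with any constant stepsize reaches loss $\varepsilon$ in $O(n\gamma^{-2}\varepsilon^{-\alpha})$ steps on $n$ points with margin $\gamma$, under Fenchel–Young losses with separation margin. Here $\alpha=1/2$ for the Tsallis 2-entropy and $\alpha=1/3$ for the Rényi 2-entropy. We prove that both exponents are optimal, already at a fixed stepsize and with $n$ and $1/\gamma$ polylogarithmic in $1/\varepsilon$. For the Rényi loss, the lower bound holds at every stepsize. For the Tsallis loss, it appears as soon as stepsize times smoothness may exceed $3$, and this constant is sharp. In particular, there are datasets of size $O(\log(1/\varepsilon))$ on which GD needs $\widetilde\Omega(\varepsilon^{-1/2})$ steps, while a stepsize one percent smaller needs only polylogarithmically many. The proofs construct GD trajectories backward in time, where the choice among preimages turns the dynamics into a control problem.

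## 1 Introduction

Gradient descent with constant stepsize,
$$
\mathbf w_{t+1}=\mathbf w_t-\eta\nabla L(\mathbf w_t),\qquad \mathbf w_0=\mathbf 0, \tag{GD}
$$
is often run with a stepsize too large for the loss to decrease monotonically [5]. Linear classification of separable data is a basic setting in which this regime can be analyzed. For the logistic loss, large stepsizes provably help [14].

Bao, Sakaue, and Takezawa [1] studied Fenchel–Young losses with *separation margin*, which vanish on sufficiently confident predictions. Write $T_\varepsilon$ for the first time at which $L(\mathbf w_t)\le\varepsilon$. For every fixed $\eta>0$, their perceptron argument gives
$$
T_\varepsilon=O(n\gamma^{-2}\varepsilon^{-\alpha}), \tag{1}
$$
where $\alpha$ depends only on the loss. Their leading examples are the Tsallis 2-loss ($\alpha=1/2$) and the Rényi 2-loss ($\alpha=1/3$).

One would expect (1) to be very loose, because its proof credits every step with only the smallest gradient compatible with loss above $\varepsilon$. Near its zero set, the Tsallis 2-loss is a squared hinge, for which small stepsizes converge linearly. The Rényi 2-loss rises from its zero set even more sharply. A natural guess is therefore $T_\varepsilon\le\mathrm{poly}(n,1/\gamma)\log(1/\varepsilon)$. We show that the exponent in (1) cannot be lowered at all for these losses.

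**Theorem 1 (Informal version of Theorems 2 and 3).** *There are separable datasets with $n$ and $1/\gamma$ polylogarithmic in $1/\varepsilon$ on which (GD) needs*

- *$\widetilde\Omega(\varepsilon^{-1/2})$ steps under the Tsallis 2-loss, at a fixed stepsize whose product with the smoothness of $L$ is at most any prescribed number above $3$;*
- *$\widetilde\Omega(\varepsilon^{-1/3})$ steps under the Rényi 2-loss, at any prescribed stepsize.*

The small size of these datasets matters. If $n$ or $1/\gamma$ were a power of $1/\varepsilon$, a long run could be attributed to the prefactor in (1). Our examples exclude a better exponent even at the cost of an arbitrary polynomial prefactor.

Section 3 states the results and outlines the proofs. Section 4 gives the optimal any-stepsize exponent for every loss with separation margin in Table 1 of [1].

### 1.1 Related work

The closest work is [1], which combines Novikoff's argument [12] with the split optimization technique of Wu et al. [14]. It proves upper bounds only. Its notation $T=\Omega(\cdot)$ denotes a sufficient number of steps.

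Recent lower bounds for large stepsizes concern the logistic loss. Crawshaw and Liu [6] give nearly tight bounds on the length of the oscillatory phase in two dimensions. Wen, Wen, and Teng [13] show that its worst-case length is $\Theta((\log\eta)^{\min\{n,d\}-2})$ as $\eta\to\infty$, for fixed $n$ and small fixed margin. Gong and Li [8] prove a related upper bound. The construction in [13] is the nearest to ours in method: it runs GD backward, nests several time scales, and uses an extra sample to reach the trajectory from the origin. Our stepsize stays fixed while the number of scales grows. This requires polynomial control of the margin and a long approach from the origin.

Slow convergence is classical for the relaxation method for linear inequalities [7], where it is caused by poor conditioning. The idea that a few constraints can interact exponentially many times is borrowed from the billiard examples of Burago and Ivanov [4]. Our proof of Theorem 3 uses a continuous variant of chip firing [2]. Cycles and chaos of GD on nonseparable data were studied by Meng et al. [10]. Our proof of Theorem 2 keeps such behavior alive for an exponentially long time on separable data.

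### 1.2 Notation

Let $[n]=\{1,\dots,n\}$ and $r_+=\max\{r,0\}$. Norms are Euclidean or spectral unless marked otherwise. Positive constants $c,C$ may change between occurrences. They may depend on the loss, on $\eta$, and on the parameter $\bar\kappa$ below, but not on the data or on $\varepsilon$. We write $f\asymp g$ if $cg\le f\le Cg$. Data points may be repeated, and the *weight* of a point is its multiplicity divided by $n$.

## 2 Preliminary on Fenchel–Young losses

A convex potential $\phi$ on $[0,1]$ generates the binary Fenchel–Young loss $\ell(z)=\phi^*(-z)$, where $\phi^*$ is the convex conjugate [3].

**Assumption 1.** The potential is continuous, $\phi(\mu)=\phi(1-\mu)$, and $\phi(0)=0$. It is twice continuously differentiable on $(0,1)$ with $\phi''>0$. For some $\alpha\in(0,1)$, the ratio $\phi''(\mu)/\mu^{1/\alpha-2}$ has a positive finite limit as $\mu\downarrow0$.

Integration gives $(\mu\phi'(\mu)-\phi(\mu))/(\mu^2\phi''(\mu))\to\alpha$, so $\alpha$ is the exponent of [1].

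**Separation margin.** The number $m=-\phi'(0+)$ is finite, and $\ell(z)=0$ exactly when $z\ge m$. Define
$$
h(r)=-\ell'(m-r).
$$
Then $h=0$ on $(-\infty,0]$, $h(r)=(\phi')^{-1}(r-m)$ on $(0,2m)$, and $h=1$ on $[2m,\infty)$. Thus $h$ is continuous and nondecreasing, with $h(m)=1/2$. With $\theta=\alpha/(1-\alpha)$, we have
$$
h(r)\asymp r^\theta,\qquad \ell(m-r)\asymp r^{1+\theta}\asymp h(r)^{1/\alpha}\qquad(0\le r\le m). \tag{2}
$$

**Examples.** The Tsallis $q$-loss has potential $\phi(\mu)=(\mu^q+(1-\mu)^q-1)/(q-1)$. For $q\ge2$, the function $\phi''$ is continuous and positive on $[0,1]$. Hence $\alpha=1/2$, and $0<\beta_-\le h'\le\beta_+$ on $(0,m]$ for some constants $\beta_\pm$. Put
$$
\beta=h'(0+)=1/\phi''(0).
$$
Here $m=q/(q-1)$, with $\beta=1/4$ for $q=2$ and $\beta=1/q$ for $q>2$. In all cases $\beta m\le1$.

The Rényi $q$-loss has potential $\phi(\mu)=\log(\mu^q+(1-\mu)^q)/(q-1)$. For $q=2$ we have $\phi''(\mu)\sim8\mu$, so $\alpha=1/3$.

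## 3 Lower bounds for GD under Fenchel–Young losses

We absorb the labels into the data points $\mathbf z_1,\dots,\mathbf z_n\in\mathbb R^d$.

**Assumption 2.** There are $\gamma>0$ and a unit vector $\mathbf w_*$ such that $\|\mathbf z_i\|\le1$ and $\langle\mathbf w_*,\mathbf z_i\rangle\ge\gamma$ for all $i$.

The risk is $L(\mathbf w)=\frac1n\sum_i\ell(\langle\mathbf w,\mathbf z_i\rangle)$. We call $\langle\mathbf w,\mathbf z_i\rangle$ the *score* of point $i$, and $r_i(\mathbf w)=m-\langle\mathbf w,\mathbf z_i\rangle$ its *residual*. A point is *active* if its residual is positive. The update reads
$$
\mathbf w_{t+1}=\mathbf w_t+\frac\eta n\sum_i h(r_i(\mathbf w_t))\,\mathbf z_i .
$$
For the Tsallis losses with $q\ge2$, define the normalized stepsize
$$
\kappa=\eta\beta\|\Sigma\|,\qquad \Sigma=\frac1n\sum_i\mathbf z_i\mathbf z_i^\top .
$$
When $q=2$, the smoothness constant of $L$ is exactly $\beta\|\Sigma\|$, so the classical stable regime is $\kappa<2$.

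**Theorem 2 (Main result).** *Let $\ell$ be the Tsallis $q$-loss with $q\ge2$, and let $\bar\kappa>3$. There is $\eta_0=\eta_0(q,\bar\kappa)$ with the following property. For every fixed $\eta\ge\eta_0$ and all sufficiently small $\varepsilon$, some dataset satisfies Assumption 2 and*
$$
\kappa\le\bar\kappa,\qquad n,d\le C\log\frac1\varepsilon,\qquad \frac1\gamma\le\log^C\frac1\varepsilon,\qquad T_\varepsilon\ge\frac{\varepsilon^{-1/2}}{\log^C(1/\varepsilon)}.
$$

**Theorem 3.** *Suppose Assumption 1 with $\alpha<1/2$, and fix any $\eta>0$. For all sufficiently small $\varepsilon$, some dataset satisfies Assumption 2 and*
$$
n,\ d,\ \frac1\gamma\le\log^C\frac1\varepsilon,\qquad T_\varepsilon\ge\frac{\varepsilon^{-\alpha}}{\log^C(1/\varepsilon)}.
$$

The following short complement shows that these lower bounds do not extend to $\bar\kappa<3$ or to $\alpha>1/2$.

**Proposition 4.** *Suppose Assumptions 1 and 2, fix $\eta>0$, and let $\varepsilon\in(0,1/2)$.*

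*(a) For the Tsallis $q$-loss with $q\ge2$ and $\kappa\le\bar\kappa<3$, we have $T_\varepsilon\le Cn\gamma^{-3}\log(1/\varepsilon)$. If $q=2$, then $\bar\kappa=3$ is also allowed.*

*(b) If $\alpha>1/2$, then $T_\varepsilon\le Cn(\gamma^{-2-\theta}+\gamma^{-2}\varepsilon^{1-2\alpha})$. Moreover, some one-point dataset has $T_\varepsilon\ge c\,\varepsilon^{1-2\alpha}$ for all small $\varepsilon$.*

Let $\alpha^\star(\eta)$ be the infimum of those $a\ge0$ for which a bound $T_\varepsilon\le C(n/\gamma)^C\varepsilon^{-a}$ holds for all datasets and all $\varepsilon\in(0,1/2)$. Combining the three results with (1) and $\|\Sigma\|\le1$ gives the following.

**Corollary 5.** *Under Assumption 1, for every $\eta>0$,*
$$
\alpha^\star(\eta)=\alpha\quad\text{if }\alpha<\tfrac12,\qquad\qquad \alpha^\star(\eta)=2\alpha-1\quad\text{if }\alpha>\tfrac12 .
$$
*For the Tsallis losses with $q\ge2$, we have $\alpha^\star(\eta)=0$ if $\eta<3/\beta$, and $\alpha^\star(\eta)=1/2$ for all sufficiently large $\eta$.*

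### 3.1 Proof outline

The reason for (1) is that the gradient magnitudes have a bounded sum (Lemma 6). To match (1), GD must therefore take mostly tiny steps while its loss stays above $\varepsilon$. A small oscillation soon pushes the points involved beyond the separation margin. It must then be restarted by a larger oscillation, which must itself be restarted by a still larger one. We arrange $k\asymp\log(1/\varepsilon)$ such scales, with one data point per scale.

We build the trajectory backward. In the unstable regime the GD map has several preimages, and we may choose among them by any rule. The resulting sequence, read in reverse, is an exact GD trajectory.

For Theorem 2 (Appendix B), the construction has three components.

1. A *triangle* of three points, each with effective stepsize $K$, has a cycle of period three whenever $K>2$. The cycle slowly increases a scale variable $\sigma$. The normalized stepsize of the triangle is $3K/2$, which explains the threshold $3$.
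2. A *switch* of two points realizes a tent map and slowly decreases $\sigma$. We balance the two effects so that the choice of inverse branch decides the sign of the net change.
3. A *ladder* of $k$ light points makes the data separable with margin $k^{-C}$. Rung $i$ is active only when $\sigma$ is of order $10^i$ or more. Moving $\sigma$ to a rung corrects that rung's drift and leaves the coordinates of higher rungs unchanged. Always correcting the lowest rung in need keeps the system running for $10^k$ steps.

For Theorem 3 (Appendix C), $h(r)/r$ diverges as $r\downarrow0$, so every point is unstable at small scales. A backward step then splits the excess score of a point between its two neighbors on a path. We give a rule for this game that lasts exponentially long.

In both proofs, a few auxiliary points bring GD from the origin exactly onto the constructed trajectory and then stop affecting it.

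## 4 Examples of loss functions

Tsallis and Rényi losses with $1<q<2$ have $\phi''(\mu)\sim q\mu^{q-2}$, and hence $\alpha=1/q$. Corollary 5 gives the following table.

| Potential | Parameter | Stepsize | Exponent in [1] | Optimal exponent $\alpha^\star$ |
|---|---|---|---|---|
| Tsallis, Rényi | $1<q<2$ | any | $1/q$ | $2/q-1$ |
| Tsallis | $q\ge2$ | $\eta<3/\beta$ | $1/2$ | $0$ |
| Tsallis | $q\ge2$ | large constant | $1/2$ | $1/2$ |
| Rényi | $q=2$ | any | $1/3$ | $1/3$ |

**Tsallis entropy.** Apply Theorem 2 with $\bar\kappa=3.03$. On the resulting dataset, stepsize $\eta$ needs $\widetilde\Omega(\varepsilon^{-1/2})$ steps. Stepsize $0.99\eta$ has $\kappa\le2.9997$, so it needs only $\log^C(1/\varepsilon)$ steps by Proposition 4(a).

**Rényi entropy.** The Rényi 2-loss has the best exponent in [1], but the optimal exponents rank the losses differently. Every Tsallis or Rényi loss with $3/2<q<2$ has $\alpha^\star<1/3$. As $q\uparrow2$, the optimal Rényi exponent tends to $0$, and at $q=2$ it jumps up to $1/3$. This is opposite to the downward jump of the upper bounds in [1].

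## 5 Discussion and open problems

**Worst-case and typical data.** Our datasets depend on $\varepsilon$ and are finely tuned. We make no claim about asymptotic rates on a fixed dataset. Whether the slowdown can survive a small random perturbation of the data is open.

**The unnormalized threshold.** The constant $3$ is sharp for $\kappa=\eta\beta\|\Sigma\|$. In terms of $\eta$ alone, we only locate the change of $\alpha^\star$ between $3/\beta$ and a larger constant.

**Dependency on $n$ and $\gamma$.** Our results determine the exponent of $\varepsilon$. They do not determine the best accompanying powers of $n$ and $1/\gamma$.

## A Technical lemmas

The first lemma is the upper bound of [1], in the form we need.

**Lemma 6.** *Suppose Assumptions 1 and 2, and let $\rho\in(0,m]$. Within $Cn\gamma^{-2}\rho^{-\theta}$ steps, GD reaches an iterate whose residuals are all at most $\rho$. In particular, (1) holds.*

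*Proof.* Let $G_t=\frac1n\sum_ih(r_i(\mathbf w_t))\le1$ and $\mathbf u=(m+\eta)\mathbf w_*/\gamma$. Every active point satisfies $\langle\mathbf u-\mathbf w_t,\mathbf z_i\rangle\ge\eta$. Hence
$$
\|\mathbf w_{t+1}-\mathbf u\|^2\le\|\mathbf w_t-\mathbf u\|^2-2\eta^2G_t+\eta^2G_t^2\le\|\mathbf w_t-\mathbf u\|^2-\eta^2G_t ,
$$
and $\sum_tG_t\le C\gamma^{-2}$. While some residual exceeds $\rho$, we have $G_t\ge h(\rho)/n$. This proves the first claim by (2). Taking $\rho=c\,\varepsilon^{1-\alpha}$ gives (1). ∎

**Lemma 7.** *Fix $\Lambda>1$. Suppose that for every large integer $k$ there is a dataset in the unit ball such that*

1. *all scores are at least $c$ at some time $t\le k^C$;*
2. *$L(\mathbf w_t)\ge k^{-C}\Lambda^{-k/\alpha}$ for all $t\le\Lambda^k/k^C$.*

*Then for all small $\varepsilon$, the dataset for some $k\le C\log(1/\varepsilon)$ has $1/\gamma\le\log^C(1/\varepsilon)$ and $T_\varepsilon\ge\varepsilon^{-\alpha}/\log^C(1/\varepsilon)$.*

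*Proof.* Since $\|\mathbf w_t\|\le\eta t$, the iterate in item 1 separates the data with margin at least $k^{-C}$. Take the largest $k$ with $k^{-C}\Lambda^{-k/\alpha}>\varepsilon$. Then $k\le C\log(1/\varepsilon)$ and $\Lambda^{k+1}\ge\varepsilon^{-\alpha}(k+1)^{-C}$. Item 2 finishes the proof. ∎

## B Proof of Theorem 2

We may assume $\bar\kappa\le4$. Fix a rational $K>2$ and a number $\kappa'$ with $3K/2<\kappa'<\bar\kappa$. Define $\vartheta,A>0$ by
$$
A=\frac{2\vartheta}{K-2},\qquad K\vartheta A=\frac{19}4 .
$$
We next choose a small rational $\delta>0$, depending only on $K$ and $\kappa'$. Finally, we let the integer $k$ be large. In this appendix, constants in $O(\cdot)$ depend only on $K$, the constants $c,C$ may also depend on $\delta$, and $o(1)$ refers to $k\to\infty$.

### B.1 A system with controllable scale

Write $\mathbf x=(\mathbf p,v,s,y_0,\dots,y_k)\in\mathbb R^{k+5}$, where $\mathbf p\in\mathbb R^2$. Set $\omega=k^{-2}$, $K_0=1/5$, and $K_i=\delta/k$ for $i\in[k]$. With $y_{-1}=y_{-2}=0$, define the linear forms
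$$
\sigma=\delta s,\qquad \xi=5\sigma-v,\qquad b_i=\frac{\omega}{K_i}(y_i-2y_{i-1}+y_{i-2})\quad(0\le i\le k).
$$
The map $\mathbf y\mapsto\mathbf b$ is triangular and invertible. Summing twice gives
$$
\|\mathbf y\|_\infty\le Ck^4\|\mathbf b\|_\infty . \tag{3}
$$

Let $\mathbf u_j$, $j\in\mathbb Z/3$, be unit vectors in the plane at mutual angles of $120^\circ$. We define a set $\mathcal A$ of $k+5$ vectors by their linear forms, and give each vector a *gain*.

| Role | Form $\langle\mathbf a,\mathbf x\rangle$ | Gain $K_{\mathbf a}$ |
|---|---|---|
| triangle, $j\in\mathbb Z/3$ | $\langle\mathbf u_j,\mathbf p\rangle-\vartheta\sigma$ | $K$ |
| switch | $v$ | $14/5$ |
| switch (rung $0$) | $\xi-b_0$ | $K_0$ |
| rung $i\in[k]$ | $\xi-b_i$ | $K_i$ |

Call the first five vectors *heavy*. They lie within $O(\delta)$ of their projections onto the $(\mathbf p,v)$ coordinates. The other vectors have total gain $\delta$. All vectors have norm at most $2$, and the total gain is $S=3K+3+\delta\le12$. Since $\sum_j\mathbf u_j\mathbf u_j^\top=\frac32I$,
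$$
\Big\|\sum_{\mathbf a}K_{\mathbf a}\mathbf a\mathbf a^\top\Big\|\le\max\{3K/2,3\}+O(\delta)\le\kappa' . \tag{4}
$$
Let $\mathbf x^\circ$ have $\mathbf p=\mathbf0$, $v=1$, $\sigma=-1/\vartheta$, and $b_i=-5/\vartheta-2$ for all $i$. Then $\langle\mathbf a,\mathbf x^\circ\rangle=1$ for all $\mathbf a\in\mathcal A$, and $\|\mathbf x^\circ\|\le k^5$ by (3).

Call $\hat h:\mathbb R\to\mathbb R$ *admissible* if it vanishes on $(-\infty,0]$ and $\hat h(r)-r$ is $\delta$-Lipschitz on $[0,\infty)$. For admissible $\hat h$, let
$$
F(\mathbf x)=\mathbf x-\sum_{\mathbf a\in\mathcal A}K_{\mathbf a}\,\hat h(\langle\mathbf a,\mathbf x\rangle)\,\mathbf a .
$$
All estimates below are uniform over admissible $\hat h$.

With $\sigma$ frozen, the model for the $(\mathbf p,v)$ part of $F$ is
$$
\mathbf p\mapsto\mathbf p-K\sum_j(\langle\mathbf u_j,\mathbf p\rangle-\vartheta\sigma)_+\mathbf u_j,\qquad v\mapsto\sigma+\tfrac45v-\tfrac{14}5v_+ . \tag{5}
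$$
For $\sigma=1$, let $\mathbf p_j$ be the point where the triangle forms with indices $j,j+1,j+2$ take the values
$$
A,\qquad-(K/2-1)A,\qquad-(K-1)A .
$$
This point exists because the three values sum to $-3\vartheta$. One step of (5) changes them by $-KA$, $KA/2$, and $KA/2$, respectively. Hence it sends $\mathbf p_j$ to $\mathbf p_{j+1}$.

Call $\mathbf x$ *regular* if
$$
\sigma>0,\qquad \min_j\|\mathbf p/\sigma-\mathbf p_j\|\le\sqrt\delta,\qquad v/\sigma\in[0.3,0.95].
$$

**Lemma 8 (Scale control).** *Let $\mathbf x$ be regular, with $\sigma=\sigma(\mathbf x)\ge1/2$, $|b_0|\le\delta$, and $b_i\ge0$ for $i\in[k]$. For either choice of sign, there are $\mathbf x_1,\mathbf x_2$ with $F(\mathbf x_2)=\mathbf x_1$ and $F(\mathbf x_1)=\mathbf x$ such that $\mathbf x_2$ is regular and*
$$
\pm\Big(\frac{\sigma(\mathbf x_2)}{\sigma}-1\Big)\in\Big[\frac{\delta^2}{100},\delta^2\Big],\qquad \xi(\mathbf x_1),\ \xi(\mathbf x_2)\in[4\sigma,6\sigma].
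$$

*Proof.* We first construct successive preimages $\bar{\mathbf x}_1,\bar{\mathbf x}_2$ of $\mathbf x$ under (5), keeping $s$ and $\mathbf y$ unchanged.

Write $\mathbf p=\sigma(\mathbf p_j+\mathbf e)$ with $\|\mathbf e\|\le\sqrt\delta$, and let $M_j=I-K\mathbf u_j\mathbf u_j^\top$. The $\mathbf p$-components of the two preimages are
$$
\sigma(\mathbf p_{j-1}+M_{j-1}^{-1}\mathbf e),\qquad \sigma(\mathbf p_{j-2}+M_{j-2}^{-1}M_{j-1}^{-1}\mathbf e).
$$
The matrix $M_j^{-1}$ fixes $\mathbf u_j^\perp$ and multiplies $\mathbf u_j$ by $-1/(K-1)$. Therefore $\|M_j^{-1}\|=1$, while $\|M_{j-2}^{-1}M_{j-1}^{-1}\|$ is a constant smaller than $1$.

Let $e=1-v/\sigma\in[0.05,0.7]$. For the $v$-components $\bar v_1,\bar v_2$ we have two choices.

| Branch | $\bar v_1/\sigma$ | $\bar v_2/\sigma$ | $(\bar v_1+\bar v_2)/\sigma-1/2$ |
|---|---|---|---|
| first | $e/2$ | $1/2-e/4$ | $e/4$ |
| second | $-5e/4$ | $1/2+5e/8$ | $-5e/8$ |

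In both cases $\bar v_2/\sigma\in[0.325,0.9375]$ and $|\bar v_1|/\sigma\in[0.025,0.875]$.

We now correct these points to exact preimages. At $\bar{\mathbf x}_1$ and $\bar{\mathbf x}_2$, the positive parts of all forms are $O(\sigma)$, and $b_0=O(\delta\sigma)$. Hence
$$
\|F(\bar{\mathbf x}_1)-\mathbf x\|+\|F(\bar{\mathbf x}_2)-\bar{\mathbf x}_1\|=O(\delta\sigma).
$$
The heavy forms have constant signs on a ball of radius $c_K\sigma$ around $\bar{\mathbf x}_l$, where $c_K>0$ depends only on $K$. On this ball, $F$ is the sum of a linear map $M$ and an $O(\delta)$-Lipschitz map. The matrix $M$ is block diagonal. It acts by one of the $M_j$ on $\mathbf p$, by $-2$ or $4/5$ on $v$, and by the identity on $(s,\mathbf y)$. In particular, $\|M^{-1}\|\le5/4$.

Let $\mathbf x'$ be within $O(\delta\sigma)$ of $F(\bar{\mathbf x}_l)$. The map $\mathbf z\mapsto\mathbf z-M^{-1}(F(\mathbf z)-\mathbf x')$ is a $\frac12$-contraction of the ball, and it moves the center by $O(\delta\sigma)$. Its fixed point is a preimage of $\mathbf x'$. Applying this twice gives exact preimages with $\|\mathbf x_l-\bar{\mathbf x}_l\|=O(\delta\sigma)$. For small $\delta$, the regularity of $\mathbf x_2$ and the bounds on $\xi$ follow.

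It remains to compute the change of scale. At $\mathbf x_l$, the exact update gives
$$
\begin{aligned}
\sigma(F(\mathbf x_l))-\sigma(\mathbf x_l)
&=\delta^2\Big[K\vartheta\sum_j\hat h\big(\langle\mathbf u_j,\mathbf p\rangle-\vartheta\sigma(\mathbf x_l)\big)-5\sum_{i=0}^kK_i\hat h(\xi-b_i)\Big]\\
&=\delta^2\Big[\tfrac{19}4\sigma-(5\sigma-\bar v_l)+O(\sqrt\delta\,\sigma)\Big].
\end{aligned}
$$
Summing over $l=1,2$ shows that $1-\sigma(\mathbf x_2)/\sigma$ equals $\delta^2(e/4+O(\sqrt\delta))$ on the first branch and $\delta^2(-5e/8+O(\sqrt\delta))$ on the second. ∎

### B.2 An exponentially long orbit

**Lemma 9.** *For large $k$ and every admissible $\hat h$, there is an orbit $\mathbf x_{t+1}=F(\mathbf x_t)$ such that $\|\mathbf x_t\|\le k^510^k$ and $(\xi-b_0)(\mathbf x_t)\ge3$ for $0\le t\le10^k$.*

*Proof.* On $\mathbb R^{k+1}$ we use the norm $\|\mathbf b\|_*=\max_i|b_i|/10^i$. Let $\bar{\mathbf b}=(0,10,10^2,\dots,10^k)$, and let $\bar{\mathbf y}$ be the corresponding value of $\mathbf y$.

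Start from the regular point with $\sigma=1$, $\mathbf p=\mathbf p_0$, $v=1/2$, and $\mathbf y=\bar{\mathbf y}$. We take $10^k$ backward steps, in *blocks* of two supplied by Lemma 8. In each block we choose whether to raise or lower $\sigma$. Put $\mathbf Y=(\bar{\mathbf y}-\mathbf y)/\omega$. At the start of each block we will maintain
$$
0.9\le\sigma\le1.1\cdot10^k,\qquad\|\mathbf Y\|_*\le k^2 . \tag{6}
$$
The linear map from a change in $\mathbf Y$ to the change in $\mathbf b$ has $\|\cdot\|_*$-norm at most $2/(\delta k^3)$. Thus (6) gives $\|\mathbf b-\bar{\mathbf b}\|_*\le2/(\delta k)$, and Lemma 8 applies.

*Step 1: the effect of one block.* Let $U_i=\hat h(\xi-b_i)$ for $i\le k$, and $U_i=0$ for $i>k$. Set
$$
V_i=U_i-U_{i+1},\qquad D_i=V_i-V_{i+1}.
$$
The map $F$ adds $\omega D_i$ to $y_i$. A backward step therefore adds $D_i$ to $Y_i$, where $D_i$ is evaluated at the new point.

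We first check that $\mathbf b$ stays near $\bar{\mathbf b}$ at the two new points. There $0<\xi\le6.6\cdot10^k$ by Lemma 8. Since $\hat h$ is $2$-Lipschitz, $|V_i|\le2|b_{i+1}-b_i|$ for $i<k$, and $|V_k|\le2(\xi+|b_k|)$. Hence $\|\mathbf D\|_*\le C(1+\|\mathbf b\|_*)$, and each backward step satisfies
$$
\|\mathbf b^{\rm new}-\mathbf b^{\rm old}\|_*\le Ck^{-3}(1+\|\mathbf b^{\rm new}\|_*).
$$
For large $k$, this implies $\|\mathbf b-\bar{\mathbf b}\|_*\le\delta$ at both new points.

Let $\sigma$ be the scale at the start of the block. Since $\xi\in[4\sigma,6\sigma]$, both new points have the following properties.

- **(i)** $0\le V_i\le11\cdot10^i$, and hence $|D_i|\le110\cdot10^i$.
- **(ii)** If $\sigma\le1.1\cdot10^j$, then $U_i=0$ for all $i>j$. Hence $D_j\ge0$, and $D_i=0$ for $i>j$.
- **(iii)** If $i<k$ and $\sigma\ge0.9\cdot10^{i+1}$, then $V_{i+1}\ge(1-\delta)(2.6-\delta)10^{i+1}$. Hence $D_i\le-10^i$.

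*Step 2: excursions.* An *excursion of height* $j\in\{0,\dots,k\}$ starts with $\sigma\in[0.9,1]$ and has three stages.

1. Raise $\sigma$ until $\sigma\ge10^j$.
2. For $k$ blocks, lower $\sigma$ if $\sigma\ge10^j$, and raise it otherwise.
3. Lower $\sigma$ until $\sigma\le1$.

The excursion lasts at most $Ck$ steps and ends with $\sigma\in[0.9,1]$. Throughout it, $0.9\le\sigma\le1.1\cdot10^j$. During the second stage, $\sigma\ge0.9\cdot10^j$.

By (i), $Y_i$ moves by at most $Ck10^i$ during an excursion. By (ii), $Y_j$ does not decrease, and $Y_i$ is unchanged for $i>j$.

For $i<j$, the complete excursion decreases $Y_i$. Indeed, by (ii) and (iii), $D_i$ can be positive only in blocks of the first and third stages with $10^{i-1}<\sigma<10^{i+1}$. There are $O(\delta^{-2})$ such blocks, and they contribute at most $C10^i$. The second stage contributes at most $-2k10^i$ by (iii), which dominates for large $k$.

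*Step 3: the choice of heights.* Let the next height be the smallest $j<k$ with $Y_j<0$, or $k$ if there is none.

Fix $i<k$. If $Y_i<0$, the next height is at most $i$, so the excursion does not decrease $Y_i$. If $Y_i\ge0$, the next height is different from $i$, so the complete excursion does not increase $Y_i$. Since $Y_i$ starts at $0$, we obtain $|Y_i|\le Ck10^i$ at all times.

For the last coordinate, note that $\sum_{i=0}^kD_i=V_0\in[0,11]$. During the first $10^k$ steps, therefore,
$$
|Y_k|\le11\cdot10^k+\sum_{i<k}|Y_i|\le Ck10^k .
$$
So $\|\mathbf Y\|_*\le Ck\le k^2$, which proves (6) by induction over the blocks.

At every point constructed, $\xi-b_0\ge3.6-\delta\ge3$. The coordinates $\mathbf p,v,s$ are bounded by $C10^k$, and $\mathbf y$ is bounded by (3). Reversing the sequence proves the lemma. ∎

### B.3 Reaching the orbit from the origin

Choose an integer $N$ with $\kappa'(1+1/N)<\bar\kappa$, and put
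$$
P=\frac1{5N+1},\qquad\pi=NP,\qquad\eta_0=\frac{48}{\beta P}.
$$
Fix $\eta\ge\eta_0$. The data lie in $\mathbb R^{k+6}\oplus\mathbb R^3$. We call the first summand the *main block*, and write $\mathbf f_1,\mathbf f_2,\mathbf f_3$ for the standard basis of the second.

**Core points.** For $\mathbf a\in\mathcal A$, take the point $\mathbf z_{\mathbf a}=\lambda(\mathbf a,0)$ in the main block, with weight $\pi_{\mathbf a}$, where
$$
\lambda^2=\frac{S}{\eta\beta P}\le\frac14,\qquad \pi_{\mathbf a}=\frac{PK_{\mathbf a}}S .
$$
Then $\|\mathbf z_{\mathbf a}\|\le1$ and $\eta\beta\pi_{\mathbf a}\lambda^2=K_{\mathbf a}$.

We add five auxiliary points, each of weight $\pi$. The weights sum to one. Since $K$, $\delta$, and $P$ are rational and independent of $k$, the weights can be realized with $n\le Ck$.

**A balancing point.** This point makes GD approach the orbit along a straight line. In the main block, let $\mathbf w^\circ=(m\mathbf x^\circ/\lambda,\,k)$, and define $\mathbf z_B$ by
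$$
\pi\mathbf z_B+\sum_{\mathbf a}\pi_{\mathbf a}\mathbf z_{\mathbf a}=\nu\mathbf w^\circ,\qquad\nu=\frac{(P+\pi)m}{\|\mathbf w^\circ\|^2}. \tag{7}
$$
All core points and $\mathbf z_B$ have score $m$ at $\mathbf w^\circ$. The last main-block coordinate of $\mathbf z_B$ is $\nu/\pi$. Also $k^{-C}\le\nu\le m/k^2$ and $\|\nu\mathbf w^\circ\|\le m/k$. By Cauchy–Schwarz and (4),
$$
\eta\beta\pi\|\mathbf z_B\|^2\le\kappa'P/\pi+o(1)=\kappa'/N+o(1). \tag{8}
$$
In particular, $\|\mathbf z_B\|\le1$.

Suppose that only these points act on the main block. By (7), their residuals remain equal to a common value $r_t$, and the iterates are
$$
\bar{\mathbf w}_t=(1-r_t/m)\mathbf w^\circ,\qquad r_0=m,\qquad r_{t+1}=r_t-\eta\nu m\,h(r_t).
$$
Hence $0\le r_t\le me^{-c\nu t}$. For $T_0=\lceil k/\nu\rceil\le k^C$, we obtain
$$
\|\bar{\mathbf w}_{T_0+1}-\mathbf w^\circ\|\le e^{-ck}\|\mathbf w^\circ\| . \tag{9}
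$$

**Two clocks.** These points single out the time $T_0$. Let $\tau_1=1/T_0$ and $\tau_2=2\tau_1\beta_+/\beta_-$. For $j=1,2$, take $\mathbf z^j=\sqrt{\tau_j/(\eta\pi)}\,\mathbf f_j$. If undisturbed, its score obeys
$$
\zeta^j_0=0,\qquad\zeta^j_{t+1}=\zeta^j_t+I^j_t,\qquad I^j_t=\tau_jh(m-\zeta^j_t).
$$
For large $k$, this update is an increasing map of $[0,m]$ into itself, and
$$
1-\tau_j\beta_+\le I^j_{t+1}/I^j_t\le1-\tau_j\beta_- .
$$
For $t\le T_0+1$, we have $I_t^j\asymp1/T_0$ and $m-\zeta^j_t\ge c$. Consequently $\zeta^j_{T_0}\ge c$.

The ratio $Q_t=I^2_t/I^1_t$ satisfies $Q_{t+1}\le(1-\tau_1\beta_+)Q_t$ for all $t$. Define
$$
Q=\frac{Q_{T_0-1}+Q_{T_0}}2\asymp1,\qquad\psi_t=\frac{Q\zeta^1_t-\zeta^2_t}k .
$$
The increment $\psi_{t+1}-\psi_t=I^1_t(Q-Q_t)/k$ is negative for $t<T_0$ and positive for $t\ge T_0$. At $t=T_0-1$ and $t=T_0$, its absolute value is at least $c/(kT_0^2)$. Hence there is $\Delta\asymp1/(kT_0^2)$ with
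$$
\psi_t\ge\psi_{T_0}+4\Delta\qquad\text{for all }t\ne T_0 . \tag{10}
$$

**The target orbit.** Let $\varsigma=k^{-C_1}$, with the constant $C_1$ chosen below, and let $\rho=\nu\varsigma/(k^510^k)$. Put
$$
\hat h(r)=\frac{h(\lambda\rho r)}{\beta\lambda\rho}\qquad(r\le2k^510^k),
$$
and extend $\hat h$ with slope one. It is admissible for large $k$, because $h'(r)\to\beta$ as $r\downarrow0$. Let $(\mathbf x_t)$ be the orbit from Lemma 9, and set
$$
\tilde{\mathbf w}_t=\mathbf w^\circ+(-\rho\mathbf x_t,\varsigma).
$$
At $\tilde{\mathbf w}_t$, the core point $\mathbf z_{\mathbf a}$ has residual $\lambda\rho\langle\mathbf a,\mathbf x_t\rangle$. The score of $\mathbf z_B$ is at least $m+\nu\varsigma/\pi-\nu\varsigma\ge m$, so $\mathbf z_B$ is inactive. The GD update from these points therefore maps $\tilde{\mathbf w}_t$ to $\tilde{\mathbf w}_{t+1}$.

**A single kick.** The last two points move GD onto this orbit. Define the main-block vector
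$$
\boldsymbol\chi=\frac{\tilde{\mathbf w}_0-\bar{\mathbf w}_{T_0+1}}{\eta\pi h(\Delta)} .
$$
By (9), $\|\boldsymbol\chi\|\le C(\varsigma+e^{-ck}\|\mathbf w^\circ\|)/\Delta$. Choose $C_1$ so large that $2\|\mathbf w^\circ\|\|\boldsymbol\chi\|\le\Delta$ for large $k$. Then
$$
|\langle\boldsymbol\chi,\mathbf w\rangle|\le\Delta\qquad\text{at every }\mathbf w=\bar{\mathbf w}_t\text{ and every }\mathbf w=\tilde{\mathbf w}_t. \tag{11}
$$
Set
$$
m_+=m-\Delta-\psi_{T_0}-\langle\boldsymbol\chi,\bar{\mathbf w}_{T_0}\rangle=m+o(1),\qquad m_-=\tfrac32m,\qquad R=\sqrt{\eta\pi(m_++m_-)/2},
$$
and take the two points
$$
\mathbf z_\pm=\pm\Big(\frac{Q\mathbf z^1-\mathbf z^2}k+\boldsymbol\chi\Big)+\frac{m_\pm}R\mathbf f_3 .
$$

**The GD trajectory.** At time $0$, every residual is $m$. Since $h(m)=1/2$, the joint contribution of $\mathbf z_\pm$ to the first step is exactly $R\mathbf f_3$.

Afterward, as long as $\mathbf z_\pm$ have stayed inactive, the main block follows $\bar{\mathbf w}_t$ and the clocks are undisturbed. The score of $\mathbf z_-$ is then $\frac32m+o(1)$, and the score of $\mathbf z_+$ is
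$$
m-\Delta+(\psi_t-\psi_{T_0})+\langle\boldsymbol\chi,\bar{\mathbf w}_t-\bar{\mathbf w}_{T_0}\rangle .
$$
By (10) and (11), this exceeds $m$ for $1\le t<T_0$. At $t=T_0$ it equals $m-\Delta$. So $\mathbf z_+$ contributes $\eta\pi h(\Delta)\mathbf z_+$ to that step, and the main block of $\mathbf w_{T_0+1}$ is exactly $\tilde{\mathbf w}_0$.

The kick also increases the $\mathbf f_3$ coordinate. It raises the first clock score and lowers the second, each by $o(1)$, so both remain in $[c,m]$. The clock updates are increasing maps. Hence the actual value of $(Q\zeta^1-\zeta^2)/k$ is at least $\psi_t$ at every later time $t$.

By induction, using (10) and (11) again, $\mathbf z_\pm$ are inactive and the main block equals $\tilde{\mathbf w}_t$ at time $T_0+1+t$, for all $0\le t\le10^k$.

**The normalized stepsize.** The clocks have norm $o(1)$, and $\mathbf z_\pm=(m_\pm/R)\mathbf f_3+o(1)$. Up to $o(1)$, the matrix $\eta\beta\Sigma$ is therefore block diagonal. Its main block has norm at most $\kappa'(1+1/N)+o(1)$ by (4) and (8). Its $\mathbf f_3$ entry is
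$$
2\beta\,\frac{m_+^2+m_-^2}{m_++m_-}=2.6\,\beta m+o(1)<3 .
$$
Thus $\kappa\le\bar\kappa$ for large $k$. Each auxiliary point has squared norm at most $\bar\kappa/(\eta\beta\pi)\le1$.

**The loss.** For $t\le T_0$, the first clock has residual at least $c$, so $L(\mathbf w_t)\ge c$. During the next $10^k$ steps, rung $0$ has residual at least $3\lambda\rho$. Its weight is constant, so
$$
L(\mathbf w_t)\ge c\rho^2\ge k^{-C}10^{-2k}.
$$
All scores at time $T_0+1$ are at least $c$. Lemma 7 with $\Lambda=10$ completes the proof. ∎

## C Proof of Theorem 3

Let $M=(3/2)^k$. Let $\Gamma$ be the $k\times k$ matrix with $1$ on the diagonal, $-1/2$ next to the diagonal, and $0$ elsewhere.

**Lemma 10.** *Let $\hat h$ be continuous and zero on $(-\infty,0]$, with $\hat h(r)\ge20r$ on $[0,M]$. For large $k$, the recursion*
$$
\mathbf s_{t+1}=\mathbf s_t+\Gamma\hat h(-\mathbf s_t),
$$
*with $\hat h$ applied coordinatewise, has an orbit $\mathbf s_0,\dots,\mathbf s_T$ such that $T\ge M/(8k)$, $\|\mathbf s_t\|_\infty\le2M$ for $t\le T$, and $\max_i\hat h(-s_{t,i})\ge1/4$ for $t<T$.*

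*Proof.* Suppose $0<s_i\le1.1M$. By the intermediate value theorem, some $r\in(0,s_i/19]$ satisfies $\hat h(r)=s_i+r$. To *fire* site $i$ means to subtract $a\Gamma\mathbf e_i$ from $\mathbf s$, where $a=s_i+r$ is the *size* of the firing. This sets $s_i$ to $-r\ge-a/20$ and adds $a/2$ to each neighbor. If $s_i$ is then the only negative coordinate, the new vector is a preimage of the old one.

Start from $\mathbf s=M\mathbf e_k$, with a walker at site $k$. The walker fires its current site $i$. It then moves to $i-1$ if $i\ge2$ and $s_{i-1}\ge1$, and to $i+1$ otherwise. It stops on reaching $k+1$.

*Every firing is a valid backward step.* We claim that after a firing of size $a$ at site $i$:

- $a\le2M$;
- $s_i$ is the only negative coordinate;
- each neighbor of $i$ has value at least $a/4$.

This holds after the first firing. Suppose it holds now. The sum of the coordinates never increases, so each coordinate is at most $M+a/20\le1.1M$. The next firing is therefore defined, and its size $a'$ lies in $[a/4,2M]$. After it, $s_i\ge a'/2-a/20\ge a'/4$. The other neighbor, if there is one, has value at least $a'/2$. This proves the claim.

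*Every firing has size at least $1/4$.* The first firing, and every firing after a left move, has size at least $1$. Suppose the walker moves right into site $j$. It last left $j$ by a left move. The firing that followed had size at least $1$ and left $s_j\ge1/4$. This coordinate has not decreased since.

*Firings at site $1$ have size at most $15$.* Whenever the walker arrives at site $j$, all coordinates to the left of $j$ are below $1$. This follows by induction from the movement rule.

Let $A_i$ be the supremum of the firing sizes at site $i$, taken to be $0$ if it never fires. For $i<k$, the sum $S_i=s_1+\dots+s_i$ starts at $0$ and increases only when site $i+1$ fires. Just before such a firing, $S_i<i$. Hence $S_i\le i+A_{i+1}/2$ always.

Just before site $i$ fires with size $a$, the single negative coordinate is at least $-a/5$, because the previous firing had size at most $4a$. Thus $\frac{19}{20}a\le s_i\le S_i+a/5$, which gives
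$$
A_i\le\tfrac43i+\tfrac23A_{i+1}.
$$
Consequently,
$$
A_1\le\tfrac43\sum_{i\ge1}i\,(\tfrac23)^{i-1}+(\tfrac23)^{k-1}\cdot2M=15 .
$$

*There are many firings.* The quantity $\sum_i(k+1-i)s_i$ starts at $M$. Firings at sites $i\ge2$ preserve it, and a firing at site $1$ lowers it by at most $15(k+1)/2$. If the walker stops, all coordinates are below $1$, so the quantity is at most $k^2$. The walker therefore makes at least
$$
\frac{2(M-k^2)}{15(k+1)}\ge\frac M{8k}
$$
firings. Reversing the first $\lceil M/(8k)\rceil$ of them proves the lemma. ∎

*Proof of Theorem 3.* Here $\theta<1$. Fix an integer $b>10/(1-\theta)$, and set
$$
r_\circ=k^{-b},\qquad n=k^{b+10},\qquad T_0=k^8 .
$$

**Core points.** For $i\in[k]$, take one copy of $\mathbf z_i=(\mathbf e_i-\mathbf e_{i+1})/\sqrt2\in\mathbb R^{k+1}$. Their Gram matrix is $\Gamma$, whose smallest eigenvalue is at least $ck^{-2}$.

Let $\rho=k^{-C_1}/M$ and $\hat h(r)=\eta h(\rho r)/(n\rho)$. By (2), the hypothesis of Lemma 10 holds if the constant $C_1$ is large. Let $\tilde{\mathbf w}_t$ be the vector in the span of the core points with scores $m+\rho s_{t,i}$. The GD update from the core points maps $\tilde{\mathbf w}_t$ to $\tilde{\mathbf w}_{t+1}$. For large enough $C_1$, we also have
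$$
\|\tilde{\mathbf w}_0\|\le Ck^{3/2},\qquad\|\tilde{\mathbf w}_t-\tilde{\mathbf w}_0\|\le Ck^{3/2}\rho M\le r_\circ . \tag{12}
$$

**An auxiliary point.** Append one more coordinate. The remaining $n-k$ samples, of total weight $\pi\ge1/2$, are copies of
$$
\mathbf z_0=\lambda\big(\mathbf v,\sqrt{1-\|\mathbf v\|^2}\big),\qquad\lambda\in[k^{-5},k^{-3}],\quad\|\mathbf v\|\le1 .
$$
We choose $(\lambda,\mathbf v)$ by a fixed-point argument. Let $r_t$ be the residual of $\mathbf z_0$ along GD. Write
$$
\mathbf w_t=H_t\mathbf z_0+(\mathbf E_t,0),\qquad H_t=\eta\pi\sum_{j<t}h(r_j),
$$
where $\mathbf E_t$ collects the contributions of the core points. Each step changes $\mathbf E_t$ by at most $e=\eta k/n$ in norm, and $T_0e=\eta r_\circ/k$. Moreover,
$$
|r_{t+1}-r_t+\eta\pi\lambda^2h(r_t)|\le e . \tag{13}
$$

If $\lambda=k^{-5}$, then (13) gives $r_{T_0}\ge m-o(1)>r_\circ$.

If $\lambda=k^{-3}$, then $r_{T_0}<r_\circ$. Indeed, if some $r_t$ with $t\le T_0$ is negative, then $r_{T_0}\le T_0e$. Otherwise, since $h(r)\ge cr$ on $[0,2m]$, we have $r_{T_0}\le m(1-ck^{-6})^{T_0}+T_0e$.

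Consider the continuous map
$$
(\lambda,\mathbf v)\mapsto\Big(\lambda+r_{T_0}-r_\circ,\ \ \frac{\tilde{\mathbf w}_0-\mathbf E_{T_0+1}}{\lambda H_{T_0+1}}\Big),
$$
followed by projection onto the product of $[k^{-5},k^{-3}]$ and the unit ball. It is well defined because $H_{T_0+1}\ge\eta\pi/2$. By Brouwer's theorem it has a fixed point, which we use to define $\mathbf z_0$.

The two endpoint estimates force $r_{T_0}=r_\circ$ at the fixed point. It follows that $\lambda^2H_{T_0+1}\ge m/2$, and so $\lambda H_{T_0+1}\ge mk^3/2$. By (12), the second component of the map already lies in the unit ball. Therefore the first $k+1$ coordinates of $\mathbf w_{T_0+1}$ are exactly $\tilde{\mathbf w}_0$.

**The GD trajectory.** By (2), (13), and the choice of $b$,
$$
r_{T_0+1}\le r_\circ-ck^{-10}r_\circ^\theta+e\le-r_\circ .
$$
By (12) and induction, $\mathbf z_0$ then stays inactive while GD follows $\tilde{\mathbf w}_0,\dots,\tilde{\mathbf w}_T$.

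**The loss.** For $t\le T_0$, inequality (13) gives $r_t\ge r_{T_0}-T_0e\ge r_\circ/2$, so $L(\mathbf w_t)\ge k^{-C}$. At each of the next $T$ iterates, some core point has $h(r_i)\ge n\rho/(4\eta)$. By (2), the risk there is at least $k^{-C}M^{-1/\alpha}$. All scores at time $T_0+1$ are at least $m/2$. Lemma 7 with $\Lambda=3/2$ completes the proof. ∎

## D Proof of Proposition 4

Suppose that all residuals at time $s$ are at most $\rho$. Then $\bar{\mathbf w}=\mathbf w_s+\rho\mathbf w_*/\gamma$ has zero risk, so $r_i(\mathbf w)\le\|\mathbf w-\bar{\mathbf w}\|$ for every $\mathbf w$. With $\mathbf d_t=\mathbf w_{t+1}-\mathbf w_t$, expanding the square gives
$$
\|\mathbf w_{t+1}-\bar{\mathbf w}\|^2\le\|\mathbf w_t-\bar{\mathbf w}\|^2-\frac{2\eta}n\sum_ir_i(\mathbf w_t)\,h(r_i(\mathbf w_t))+\|\mathbf d_t\|^2 . \tag{14}
$$
In both parts we bound the time needed to replace $\rho$ by $\rho/2$.

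**Part (a).** We use a two-step Lyapunov function, in the spirit of the quadratic-constraint method [9].

Let $\tilde\beta=3\beta/\bar\kappa$, and choose $r_0\in(0,m]$ with $h'\le\tilde\beta$ on $(0,r_0]$. From time $s$ on, temporarily replace $h(r)$ by $h(\min\{r,r_0\})$, and modify $\ell$ and $L$ accordingly. The modified loss is convex and $\tilde\beta$-smooth. Define
$$
\mathbf h_t=\big(h(r_i(\mathbf w_t))\big)_{i\in[n]},\qquad N_t=\frac{\|\mathbf h_t\|^2}{n\tilde\beta},\qquad J_t=\frac{\|\mathbf h_{t+1}-\mathbf h_t\|^2}{n\tilde\beta}.
$$
The vectors $\mathbf h_t$ are nonnegative, so $J_t\le N_t+N_{t+1}$. Since $\eta\tilde\beta\|\Sigma\|\le3$,
$$
\|\mathbf d_{t+1}-\mathbf d_t\|^2\le3\eta J_t .
$$
A convex $\tilde\beta$-smooth function satisfies $\ell(x)\ge\ell(y)+\ell'(y)(x-y)+(\ell'(x)-\ell'(y))^2/(2\tilde\beta)$ [11, Theorem 2.1.5]. Apply this to the scores at times $t$ and $t+1$, and average over the data. We obtain
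$$
2\langle\mathbf d_t,\mathbf d_{t+1}\rangle\le2\eta\big(L(\mathbf w_t)-L(\mathbf w_{t+1})\big)-\eta J_t .
$$
Adding the last two displays yields
$$
\|\mathbf d_t\|^2+\|\mathbf d_{t+1}\|^2\le2\eta(N_t+N_{t+1})+2\eta\big(L(\mathbf w_t)-L(\mathbf w_{t+1})\big).
$$
The middle term of (14) is at most $-2\eta N_t$. Using (14) at times $t$ and $t+1$, we conclude that
$$
\|\mathbf w_t-\bar{\mathbf w}\|^2+\|\mathbf w_{t+1}-\bar{\mathbf w}\|^2+2\eta L(\mathbf w_t)
$$
is nonincreasing for $t\ge s$. Hence $\|\mathbf w_t-\bar{\mathbf w}\|\le C\rho/\gamma$ for all $t\ge s$. If $\rho\le c\gamma$, no residual exceeds $r_0$, so the modification has no effect on the trajectory.

While some residual exceeds $\rho/2$, each step increases $\langle\mathbf w_t,\mathbf w_*\rangle$ by at least $c\gamma\rho/n$. This can last at most $Cn\gamma^{-2}$ steps. Lemma 6 reaches $\rho=c\gamma$ within $Cn\gamma^{-3}$ steps, and $C\log(1/\varepsilon)$ halvings then give risk at most $\varepsilon$.

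**Part (b).** Now $\theta>1$, so there is $r_0\in(0,m]$ with $\eta h(r)\le r$ on $[0,r_0]$. Whenever all residuals are at most $r_0$,
$$
\|\mathbf d_t\|^2\le\frac{\eta^2}n\sum_ih(r_i)^2\le\frac\eta n\sum_ir_ih(r_i).
$$
Let $\rho\le\gamma r_0$. By (14) and induction, all residuals stay at most $r_0$, and $\|\mathbf w_t-\bar{\mathbf w}\|^2$ decreases by at least $\frac\eta n\sum_ir_ih(r_i)$ per step. Halving $\rho$ therefore takes at most $Cn\gamma^{-2}\rho^{1-\theta}$ steps.

Lemma 6 reaches $\rho=\gamma r_0$ within $Cn\gamma^{-2-\theta}$ steps. Summing the halving times down to $\rho\asymp\varepsilon^{1-\alpha}$ proves the upper bound, because $(1-\theta)(1-\alpha)=1-2\alpha$.

For the lower bound, take one point $\mathbf z\ne\mathbf0$ so short that $\eta\|\mathbf z\|^2h(r)\le r/2$ on $[0,m]$. Its residual decreases to zero and satisfies
$$
r_{t+1}\ge\max\{r_t/2,\ r_t-Cr_t^\theta\}.
$$
For small $\rho$, the residual therefore visits $(2\rho,4\rho]$, and then needs at least $c\rho^{1-\theta}$ steps to fall below $\rho$. Taking $\rho=C\varepsilon^{1-\alpha}$ and using (2) completes the proof. ∎
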